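# Rediscovering Mixtures of Partially Ordered Workflows from Uniformly Interleaved Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trace clustering explains a workflow log by a union of simple models. We ask whether such a union can be recovered efficiently and with guarantees. The unknown process has at most $k$ instances, each an arbitrary partial order on some of $n$ activities. Each trace is drawn independently, by choosing an instance according to unknown weights and then a uniformly random linear extension of it. Instances may overlap arbitrarily, and there is no minimum weight.

We learn the trace distribution to $\ell_1$ error $\varepsilon$ in time $n^{O(\log k)}\mathrm{poly}(1/\varepsilon)$. For $k\le 2^{\sqrt n}$, the order of this exponent is optimal among statistical query algorithms. We also compute a union of partial orders that is sound and complete up to $\varepsilon$, in polynomial time for every fixed $k$. If the weights are slightly perturbed at random, quasi-polynomial time suffices for all $k$, and for fixed $k$ a union of at most $k$ orders is found in polynomial time. Without the perturbation, this last task is NP-hard for $k=3$ and inverse polynomial $\varepsilon$.

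**Keywords:** Process Mining, Trace Clustering, Partial Orders, Mixture Models.

## 1 Introduction and Overview of the Results

A process miner receives recorded executions and must return a model of the process behind them. One precedence graph is often inadequate, because different cases obey different rules. Greco, Guzzo, Pontieri and Saccà [1] proposed to model a process by a union of simple schemas, and to find it by clustering the traces on short, unexpected patterns. They stated hardness results and gave a heuristic whose refinements never worsen soundness. This leaves three questions. Do short patterns carry enough information? Can they be used efficiently? Is the resulting model correct on executions that were never logged?

As a running example, consider orders that are billed ($b$), paid ($p$) and shipped ($s$). Two thirds of the customers must pay before shipment, and the others are billed after shipment. In both cases the remaining activity may occur at any time.

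| trace | $bps$ | $pbs$ | $psb$ | $spb$ | $sbp$ | $bsp$ |
|---|---|---|---|---|---|---|
| probability | 2/9 | 2/9 | 3/9 | 1/9 | 1/9 | 0 |

**Table 1.** The example under uniform interleaving.

Every pair occurs in both orders, so a single precedence graph must admit the illegal trace $bsp$. The trace $psb$ belongs to both variants. With many activities such a table cannot be estimated entry by entry, since the log may never repeat a trace.

We answer the three questions for noise-free logs in which activities do not repeat within a trace and concurrent activities are interleaved uniformly. The parameter $k$ is the number of instances of the process. The global constraints that select those instances may be arbitrary.

- In Section 2, we formalize the problem and state the main theorems.
- In Section 3, we show that, under perturbed weights, traces of nearly equal probability belong to a common instance. Clustering by estimated probability then gives schemas that admit no illegal trace.
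- In Section 4, we show how to estimate these probabilities, for arbitrary weights, in time $n^{O(\log k)}\mathrm{poly}(1/\varepsilon)$. Among traces with the same activities, patterns on $O(\log k)$ activities determine the distribution, and they do so stably.
- In Section 5, we construct schemas for arbitrary weights, construct them in quasi-polynomial time for perturbed weights, and prove the hardness result.

The main idea concerns one pair of activities $a,b$. Keeping the traces in which $a$ precedes $b$ removes the instances that demand the opposite, and symmetrically. Subtracting the probability of $\cdots ba\cdots$ from that of $\cdots ab\cdots$ removes the instances in which the two are concurrent. So one of these three operations removes a third of the instances. We prove that the distribution can be rebuilt from the result of any one operation per pair, with only a polynomial loss of accuracy. This gives a recursion of depth $O(\log k)$.

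Classical rediscovery theorems [2, 3] concern model classes that are determined by their directly-follows relations. Our probabilistic model is due to Mannila and Meek [4], who fitted series-parallel orders heuristically. Recent work gives Bayesian methods for related models [5] and describes which mixtures have the same trace distribution [6]. Covering an explicit list of *all* the traces by $k$ partial orders is NP-complete [7] and polynomial for fixed $k$ [8], but that list can have length $n!$. We know of no earlier efficient guarantee for sampled mixtures of general partial orders.

The closest guarantees concern special cases. Chen and Moitra [9] learn mixtures of subcubes in time $O_k(n^{O(\log k)}\mathrm{poly}(1/\varepsilon))$. This is the case in which all instances execute the same pairs of activities, one pair after another. Mao and Wu [10] identify mixtures of $k$ total orders from the relative orders of $2\lfloor\log_2k\rfloor+2$ items. A random linear extension of a general order has neither independent coordinates nor a single central ranking. Signed tests on adjacent items that cancel mixture components were used for Mallows models by Liu and Moitra [11]. Other borrowed tools are credited where they appear.

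## 2 Formal Framework

### 2.1 Instances, Logs and Schemas

Let $n,k\ge2$. An *instance* is a partial order on a subset of the $n$ activities, and its *traces* are its linear extensions. We identify an instance with its set of traces. There are at most $2^{n^2}$ instances. The *hull* of a set of traces on the same activities is the smallest instance containing them. It is defined by the precedences common to all of them.

**Definition 1.** A *process* consists of instances $C_1,\dots,C_k$ and weights $w_j\ge0$ of sum one. With $u_j$ the uniform distribution on $C_j$, put
$$f=\sum_j w_ju_j,\qquad U=\bigcup_j C_j .$$
A *log* is a sequence of independent samples from $f$.

We write $\|g\|=\sum_x|g(x)|$, $\langle g\rangle=\sum_xg(x)$ and $g(S)=\sum_{x\in S}g(x)$.

**Definition 2.** A *disjunctive schema* is a set of instances, called its members. It is *$\varepsilon$-sound* if every member $H$ satisfies $|H\setminus U|\le\varepsilon|H|$. It is *$(1-\varepsilon)$-complete* if the union of its members has $f$-probability at least $1-\varepsilon$.

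These criteria follow [1], but are measured against the process instead of the log. The list $C_1,\dots,C_k$ itself is not always identifiable: concurrency of $a$ and $b$ looks exactly like a fair choice between $ab$ and $ba$ [6].

**Definition 3.** An *$\varepsilon$-evaluator* is a randomized procedure $\hat f$ with $\sum_x\mathbb E|\hat f(x)-f(x)|\le\varepsilon$. An *$\varepsilon$-generator* samples from a distribution within $\ell_1$ distance $\varepsilon$ of $f$.

**Definition 4.** A random weight vector $w$, drawn after the instances are fixed, is *$\kappa$-smooth* if, for all $a\in\mathbb R^k$, all $j$ with $a_j\ne0$ and all $\gamma>0$,
$$\Pr\big(|a\cdot w|\le\gamma|a_j|\big)\le\kappa\gamma .$$

For example, take any weights, add to each an independent uniform number from $[0,\delta/k]$ with $\delta\le1$, and normalize. The normalizer is at most 2, so conditioning on all but the $j$-th number shows that the result is $(4k/\delta)$-smooth. This is smoothed analysis in the sense of [12], with only the weights perturbed.

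### 2.2 The Rediscovery Problem

The algorithms know $k$ and $\varepsilon$, and also $\kappa$ where it appears. Time bounds are in expectation. They also bound the number of traces read and the cost of one call to any procedure that is returned.

**Theorem 1.** *For every process, an $\varepsilon$-evaluator and an $\varepsilon$-generator can be computed from a log, with probability at least $1-\varepsilon$, in time $n^{O(\log k)}\mathrm{poly}(1/\varepsilon)$.*

**Theorem 2.** *An $\varepsilon$-sound and $(1-\varepsilon)$-complete disjunctive schema can be computed from a log, with probability at least $1-\varepsilon$, within each of the following bounds. In (b) and (c) the probability includes the choice of the weights.*

| | weights | members | time |
|---|---|---|---|
| (a) | arbitrary | $n^{O(k)}$, pairwise disjoint | $n^{O(k)}\mathrm{poly}(1/\varepsilon)$ |
| (b) | $\kappa$-smooth | $n^{O(\log n\log^2k)}$ | $n^{O(\log n\log^2k)}\mathrm{poly}(\kappa/\varepsilon)$ |
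| (c) | $\kappa$-smooth | at most $k$ | $2^{O(k2^k)}n^{O(\log k)}\mathrm{poly}(\kappa/\varepsilon)$ |

Smoothness cannot be dropped from (c).

**Theorem 3.** *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds, with probability at least $2/3$ for every process with three instances, an $n^{-9}$-sound and $(1-n^{-9})$-complete schema with at most three members.*

It suffices to prove the upper bounds for small $\varepsilon$ and with $O(\varepsilon)$ in place of $\varepsilon$.

In Sections 4 and 5 we assume that every instance contains all the activities. This loses nothing in Theorems 1, 2(a) and 2(b). Split the log by activity set into at most $k$ classes, estimate their frequencies, discard the classes of frequency $O(\varepsilon/k)$, and treat each remaining class with parameter $\varepsilon/k$. Normalizing the weights of a class divides them by a number at most one, which preserves smoothness.

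### 2.3 Paths between Traces

Consider the orderings of an alphabet of at most $n$ symbols. The *condition* $a\prec b$ says that $a$ comes before $b$. A set of orderings is *convex* if it is defined by a list of conditions, so the nonempty convex sets are the instances on that alphabet. A convex set *orders* a pair if all its elements agree on that pair.

An *edge* joins two orderings that differ by swapping adjacent symbols. For convex $Q$, let $K_Q$ be the walk that crosses each incident edge inside $Q$ with probability $1/(2n)$ and otherwise stays. We use two published facts.

- **(F1)** The walk mixes in polynomial time [13, 14]. Since $|Q|\le n!$, there is $T=n^{O(1)}$, independent of $Q$, such that $\frac1{2|Q|}\le K_Q^T(x,z)\le\frac2{|Q|}$ for all $x,z\in Q$.
- **(F2)** A uniform element of $Q$ can be drawn in expected polynomial time [15]. The size $|Q|$ can be estimated within a factor $1\pm\tau$, with failure probability $\delta$, in time $\mathrm{poly}(n,1/\tau,\log(1/\delta))$ [16].

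**Lemma 1.** *Let $G=16Tn^2$. Given a convex set $Q$ and $x,y\in Q$, one can generate a random path from $x$ to $y$ in $Q$ with the following properties.*

1. *If $x,y$ are independent and uniform, each edge is crossed at most $G/|Q|$ times in expectation.*
2. *The expected number of steps is at most a number $b(y)$, whose mean over $y\in Q$ is at most $G$.*

*Proof.* List the pairs of symbols. Let $Q_i=Q_i(y)$ consist of the elements of $Q$ that agree with $y$ on the first $i$ pairs. These convex sets decrease from $Q$ to $\{y\}$. Start at $x$. In stage $i\ge1$, run one or more rounds of $T$ steps of $K_{Q_{i-1}}$, stopping when a round ends in $Q_i$.

By (F1), stage $i$ has at most $2|Q_{i-1}|/|Q_i|$ rounds in expectation. Hence at most $4/|Q_i|$ of them end at any given $z\in Q_{i-1}$, again in expectation. A round of stage $i$ starts at $x$, or where a round of stage $i-1$ or $i$ ended. So for uniform $x$, at most $8/|Q_i|$ of them start at $z$. The walk is doubly stochastic, so stage $i$ takes at most $8T/|Q_i|$ expected steps from $z$.

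Now average over $y$. We have $z\in Q_{i-1}(y)$ exactly when $y\in Q_{i-1}(z)$. The next pair splits $Q_{i-1}(z)$ into at most two parts, so
$$\sum_{y\in Q_{i-1}(z)}\frac1{|Q_i(y)|}\le2 .$$
Thus each stage takes at most $16T/|Q|$ expected steps from $z$. There are at most $n^2/2$ stages and an edge has two ends, which proves 1. The same inequality proves 2 with $b(y)=\sum_i2T|Q_{i-1}|/|Q_i|$. ∎

Let $\mathcal E_Q(g)$ be the sum of $|g(x)-g(x')|$ over the edges inside $Q$. Summing along the paths gives
$$\sum_{x\in Q}\Big|g(x)-\frac{g(Q)}{|Q|}\Big|\;\le\;\frac1{|Q|}\sum_{x,y\in Q}|g(x)-g(y)|\;\le\;G\,\mathcal E_Q(g).\tag{1}$$

## 3 Clustering Traces by Their Probability

In this section we assume Theorem 1, which is proved in Section 4. Let $J(x)=\{j:x\in C_j\}$, so that $f(x)=\sum_{j\in J(x)}w_j/|C_j|$. Let $M$ be a known bound on the number of distinct nonempty sets $J(x)$. One can always take $M=2^k$. If no trace lies in more than $r$ instances, one can take $M=k^r$.

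> **Algorithm ProbabilityClusters**
>
> 1. Read $N$ traces, where $N\ge(2Mn^2+\ln(1/\varepsilon))/\varepsilon$. Put $\rho=\varepsilon/(kN)$ and $\gamma=\varepsilon\rho/(\kappa kM^2)$.
> 2. From further traces, compute an $(\varepsilon\gamma/N)$-evaluator $\hat f$.
> 3. Group the $N$ traces by the integer $\lfloor\gamma^{-1}\ln\hat f(x)\rfloor$.
> 4. Return the hulls of the groups.

**Theorem 4.** *For $\kappa$-smooth weights, the following holds with probability $1-O(\varepsilon)$. There are at most $2M$ groups, and every group containing a trace generated by instance $j$ lies entirely in $C_j$. The output is $0$-sound and $(1-\varepsilon)$-complete. For the least admissible $N$, the time is $n^{O(\log k)}\mathrm{poly}(M\kappa/\varepsilon)$.*

*Proof.* Each of the following statements fails with probability $O(\varepsilon)$.

(i) Every sampled $x$ generated by instance $j$ has $w_j/|C_j|\ge\rho f(x)$. For one sample and one $j$, the failure probability is at most $\sum_x\rho f(x)=\rho$.

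(ii) Every sampled $x$ has $|\hat f(x)-f(x)|\le\gamma f(x)/4$. For one sample, Markov's inequality bounds the failure probability by $(4/\gamma)\sum_x\mathbb E|\hat f(x)-f(x)|\le4\varepsilon/N$.

(iii) For all $x,x'\in U$ and $j\in J(x)\setminus J(x')$, we have $|f(x)-f(x')|>3\gamma/(\rho|C_j|)$. The difference is a linear form in $w$ whose $j$-th coefficient is $1/|C_j|$. There are at most $kM^2$ cases, and Definition 4 applies to each.

By (ii), $|\ln\hat f(x)-\ln f(x)|\le\gamma/3$. So each of the at most $M$ positive values of $f$ contributes to at most two groups. If $x,x'$ share a group and $x$ was generated by $j$, then (i) gives
$$|f(x)-f(x')|\le3\gamma f(x)\le\frac{3\gamma}{\rho|C_j|}.$$
By (iii), $x'\in C_j$. Hence the hull of the group lies in $C_j$.

There are at most $2^{2Mn^2}$ unions of at most $2M$ instances. A union of probability below $1-\varepsilon$ contains all the samples with probability at most $e^{-\varepsilon N}$. A union bound gives completeness. ∎

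To reach $k$ members we merge groups. This requires a test for soundness.

**Lemma 2.** *Given an instance $H$, a number $\mu>0$ and an $(\varepsilon\mu/100)$-evaluator, there is a test that uses $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ operations and calls, and behaves as follows with probability $1-\delta$. It accepts if $H\subseteq C_j$ and $w_ju_j(H)\ge\mu$ for some $j$. It rejects if $|H\setminus U|>\varepsilon|H|$.*

*Proof.* By (F2), choose $\theta$ between $\mu/(4|H|)$ and $\mu/(2|H|)$. For uniform $x\in H$, Markov's inequality gives $|\hat f(x)-f(x)|<\mu/(4|H|)$ except with probability $\varepsilon/25$. In the first case $f\ge\mu/|H|$ on $H$, so $\Pr(\hat f(x)<\theta)\le\varepsilon/25$. In the second case this probability is at least $24\varepsilon/25$. Sampling distinguishes the two. ∎

*Proof of Theorem 2(c).* Run the algorithm with $M=2^k$ and a sufficiently large $N=\mathrm{poly}(nM/\varepsilon)$. Union bounds over instances give two further properties, with probability $1-O(\varepsilon)$. First, whenever $w_j\ge\varepsilon/k$, the hull of the samples generated by $j$ has $u_j$-probability at least $1-\varepsilon$. Second, every union of at most $k$ instances has sample frequency within $\varepsilon$ of its probability.

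Form the hull of every union of groups that share an activity set. Test these at most $2^{2M}$ candidates by Lemma 2 with $\mu=\varepsilon/(2k)$. Return at most $k$ accepted candidates that together cover the most samples.

For $w_j\ge\varepsilon/k$, let $H_j$ be the hull of all groups containing a trace generated by $j$. Then $H_j\subseteq C_j$ by Theorem 4, and $u_j(H_j)\ge1-\varepsilon$. So $H_j$ is accepted. These candidates cover probability at least $1-2\varepsilon$, and the output therefore covers at least $1-4\varepsilon$. ∎

## 4 Dealing with Short Patterns

### 4.1 Cuts and Differences

Let $g$ be a real function on the orderings of an alphabet. Its *rank* is the least number of convex sets whose indicators have $g$ as a linear combination. Thus $f$ has rank at most $k$.

**Definition 5.** Each pair of symbols $a,b$ has three *operations*. The two *cuts* multiply $g$ by the indicator of $a\prec b$ or of $b\prec a$. The *difference* replaces $a,b$ by one new symbol $*$ and produces the function
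$$g'(x*y)=g(xaby)-g(xbay).$$
Its sign is fixed once for each pair.

In Table 1, the difference on $p,s$ has value $2/9$ at both $b*$ and $*b$. The second variant has disappeared.

**Lemma 3.** *Every operation maps the indicator of a convex set to plus or minus the indicator of a convex set. For every $g$ and every pair, one of the three operations yields rank at most $\frac23\operatorname{rank}g$.*

*Proof.* The first claim is clear for cuts. Suppose that a convex set $C$ forces $a\prec b$. The difference of $1_C$ indicates the orderings that lie in $C$ after $*$ is replaced by $ab$. This set is convex, because each condition defining $C$ becomes a condition or a constant. The case $b\prec a$ is symmetric, with a minus sign. If $C$ does not order the pair, swapping adjacent $a,b$ preserves all its conditions, and the difference is zero.

So each of these three types of convex set is annihilated by one operation. In a shortest representation of $g$, annihilate the most frequent type. ∎

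A *probe* $v$ is a sequence of operations, each on the alphabet left by the earlier ones. Let $|v|$ be its length and $g_v$ its result on $g$. There are at most $(2n^2)^d$ probes of length at most $d$. Following one trace $x$ through the operations gives a sign $\phi_v(x)\in\{0,\pm1\}$ and, when the sign is nonzero, a merged ordering $\pi_v(x)$, with
$$g_v(z)=\sum_{x:\,\pi_v(x)=z}\phi_v(x)g(x).\tag{2}$$
In particular $\|f_v\|\le1$, and $\langle f_v\rangle=\mathbb E_f\phi_v$ can be estimated from the log.

The *pattern* of a trace on a set $S$ of activities records their relative order and which of them are adjacent in the trace. Each operation names at most two new activities. So $\phi_v$ depends only on the pattern on a fixed set of at most $2|v|$ activities.

Suppose that one operation has been chosen for each pair. The *remainder* of this choice is the convex set of orderings that satisfy none of the chosen cut conditions. Every edge inside the remainder swaps a pair whose chosen operation is the difference, since otherwise one of its ends would satisfy the cut.

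From now on, put $h=\lfloor\log_{3/2}k\rfloor+1$ and $\Lambda=n^2(G+2)$.

**Lemma 4.** *If $g$ has rank at most $k$, some probe $v$ with $|v|<h$ satisfies $|\langle g_v\rangle|\ge\Lambda^{-h}\|g\|$.*

*Proof.* Assume $g\ne0$. For each pair choose the operation given by Lemma 3. Let $Q$ be the remainder, and let $s$ be the sum of the norms of the resulting functions. The norm of $g$ outside $Q$ is at most $s$, and $\mathcal E_Q(g)\le s$. By (1),
$$\|g\|\le s+Gs+|g(Q)|\le(G+2)s+|\langle g\rangle| .$$
This also holds if $Q$ is empty. So either $|\langle g\rangle|\ge\|g\|/2$, or some chosen operation yields norm at least $\|g\|/\Lambda$. In the second case, apply it and repeat. The function stays nonzero and $k(2/3)^h<1$, so the second case occurs fewer than $h$ times. ∎

Applying the lemma to $f-f'$, with $2k$ in place of $k$, gives the following.

**Theorem 5.** *Let $f,f'$ be the distributions of two processes with at most $k$ instances each, all containing the same $n$ activities. Let $f^S$ be the distribution of the pattern on $S$. Then*
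$$\|f-f'\|\le n^{O(\log k)}\max_{|S|\le2\log_{3/2}(2k)}\|f^S-f'^S\| .$$

### 4.2 Computing the Evaluator

The algorithm does not know which operations reduce the rank. It searches instead for a tree of operations whose branches end in functions that are nearly zero.

> **Algorithm ProbeTree**, with tolerance $\tau$
>
> 1. Put $\tau'=\tau/(2\Lambda^h)$. Estimate $\langle f_v\rangle$ within $\tau'$ for all $|v|\le2h$, with total failure probability $\tau$.
> 2. Call a probe $v$ with $|v|\le h$ *quiet* if $v$ and all its extensions by fewer than $h$ operations have estimates of absolute value at most $\tau'$.
> 3. Call $v$ *solved* if it is quiet, or if $|v|<h$ and every pair of its symbols has an operation that extends $v$ to a solved probe.
> 4. Grow a tree from the empty probe, stopping at quiet nodes. Every other node is *active* and receives one solved child per pair. Let $Q_v$ be the remainder of that choice.

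This takes time $n^{O(h)}\mathrm{poly}(1/\tau)$. Assume that the estimates are accurate. Since $f_v$ has rank at most $k$, Lemma 4 gives
$$f_v=0\ \Longrightarrow\ v\text{ is quiet}\ \Longrightarrow\ \|f_v\|\le\tau.\tag{3}$$
By Lemma 3 and downward induction on $|v|$, every $v$ with $\operatorname{rank}f_v\le k(2/3)^{|v|}$ is solved. So the empty probe is solved, and the tree exists.

*Proof of Theorem 1 (evaluator).* Working upwards, we build for each node $v$ a randomized procedure $F_v$ that approximates $f_v$. Let
$$e_v=\sum_z\mathbb E|F_v(z)-f_v(z)|,$$
where the expectation is over one call. Thus $e_v$ still depends on the random choices made during the construction.

At a quiet node put $F_v=0$, so that $e_v\le\tau$. At an active node write $g=f_v$, $Q=Q_v$ and $q=|Q|$, and let $\eta$ be the sum of the errors of the children.

*Outside the remainder.* If $x\notin Q$, call the child of the first chosen cut that $x$ satisfies. This contributes at most $\eta$ to $e_v$. If $Q$ is empty, we are done.

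*Inside the remainder, up to a constant.* Draw a uniform $y\in Q$ once and store it. On input $x\in Q$, generate the path of Lemma 1 from $x$ to $y$. The change of $g$ across each edge is, up to a known sign, one value of the function at a difference child. Distinct edges correspond to distinct pairs of a child and an input. Adding the children's signed answers along the path gives an estimate $D(x)$ of $g(x)-g(y)$. Put
$$\beta=\sum_{x\in Q}\mathbb E\,|D(x)-g(x)+g(y)| .$$
By Lemma 1, $\mathbb E_y\beta\le G\eta$.

*The constant.* It remains to estimate $g(y)$. A plain average of $D$ is unreliable, since $g$ may be concentrated on a tiny part of $Q$. We therefore truncate.

Compute $\hat q=(1\pm\tau^2)q$. For a run of $D(x)$, let $\chi(x)$ indicate that $|D(x)|\le4/(\tau\hat q)$. Put $\chi=0$ outside $Q$, and define
$$p=\frac1q\sum_{x\in Q}\mathbb E\chi(x),\qquad I_1=\sum_{x\in Q}g(x)\,\mathbb E\chi(x),\qquad I_2=\sum_{x\in Q}\mathbb E[\chi(x)D(x)] .$$
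The definition of $\beta$ gives
$$|I_1-I_2-qp\,g(y)|\le\beta.\tag{4}$$

As $\|g\|\le1$, we have $|g(y)|\le1/(\tau q)$ except with probability $\tau$. Suppose that this holds and that $\beta\le1$. For uniform $x\in Q$, each of $|g(x)|$ and $|D(x)-g(x)+g(y)|$ exceeds $1/(\tau q)$ with probability at most $\tau$. Hence $p\ge1-2\tau\ge1/2$.

By (2), $I_1$ is the mean of $\phi_v(x)\chi(\pi_v(x))$ for $x\sim f$, a variable bounded by one. The numbers $p$ and $(\hat q/q)I_2$ are means over uniform $x\in Q$ of variables bounded by $1$ and $4/\tau$. So $\mathrm{poly}(1/\tau)$ fresh samples and runs of $D$ estimate $I_1$ and $I_2$ within $O(\tau)$, and $p$ within $\tau^2$. These estimates and $\hat q$ fail with total probability $O(\tau)$.

Store $c=(\hat I_1-\hat I_2)/(\hat q\hat p)$. Since $|I_1-I_2|=O(1/\tau)$, inequality (4) gives
$$q\,|c-g(y)|\le2\beta+O(\tau).$$
Define $F_v(x)=c+D(x)$ on $Q$.

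*Error.* Outside an event of probability $O(\tau)$, we have $\min(1,e_v)\le\eta+3\beta+O(\tau)$. This was just shown for $\beta\le1$ and is trivial otherwise. Given the children's procedures, the expectation of $\min(1,e_v)$ is therefore at most $(3G+1)\eta+O(\tau)$. It is also at most one. Consequently
$$\mathbb E\min(1,e_v)\le(3G+1)\sum_{v'\text{ child of }v}\mathbb E\min(1,e_{v'})+O(\tau).$$
At the root this is $n^{O(h)}\tau$. Choose $\tau=\varepsilon^2n^{-c_0h}$ for a large constant $c_0$ and apply Markov's inequality.

*Time.* A call to $F_v$ makes at most $1+b(y)$ expected calls to children, with polynomial overhead per step. The point $y$ is independent of the children's procedures, and $\mathbb E\,b(y)\le G$. So the worst expected cost of a call, averaged over the construction, grows by a factor $n^{O(1)}$ per level. It is $n^{O(h)}$ at the root.

The constants $c$ are computed once and stored. Their $\mathrm{poly}(1/\tau)$ cost factors therefore do not multiply across levels, and the total time is $n^{O(h)}\mathrm{poly}(1/\varepsilon)$. ∎

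### 4.3 Generating Traces

We use the data-based initialization of Koehler, Lee and Vuong [17], and include the short argument needed here.

*Proof of Theorem 1 (generator).* Store $N$ fresh traces. To generate a trace, choose one of them uniformly and take $t=\lceil T\ln n!\rceil$ Metropolis steps. A step proposes each adjacent swap $x\to x'$ with probability $1/(2n)$ and accepts it with probability $\min(1,f(x')/f(x))$.

Suppose first that $f$ is known exactly. The chain is reversible for $f$ and lazy, so its eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$ are nonnegative. By (F1), each walk $K_{C_j}$ has spectral gap at least $1/(2T)$. Since
$$\min(f(x),f(x'))\ge\sum_jw_j\min(u_j(x),u_j(x')),$$
the Dirichlet form of a function $\psi$ is at least $\sum_jw_j\mathrm{Var}_{u_j}(\psi)/(2T)$. This equals $\mathbb E_f\psi^2/(2T)$ on the subspace where all $\mathbb E_{u_j}\psi$ vanish, which has codimension at most $k$. So at most $k$ eigenvalues exceed $1-1/(2T)$, and $\sum_{i\ge2}\lambda_i^{2t}\le k$.

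Let $\psi_i$ be orthonormal eigenfunctions with $\psi_1=1$, and let $\bar\psi_i$ be their averages over the stored traces. The $\chi^2$-divergence of the output from $f$ is $\sum_{i\ge2}\lambda_i^{2t}\bar\psi_i^2$. Its expectation is at most $k/N$.

Now replace $a=f(x)$ and $b=f(x')$ by fresh answers $\hat a,\hat b$ of an $\eta$-evaluator, with negative answers raised to zero. The two acceptance probabilities $r,\hat r$ satisfy $ar=\min(a,b)$ and $\hat a\hat r=\min(\hat a,\hat b)$, where $\hat r=1$ if $\hat a=0$. Hence
$$a|r-\hat r|\le2|a-\hat a|+|b-\hat b| .$$
Averaged over the stored traces, the exact chain has distribution $f$ at every step. So the two chains can be coupled to separate with probability at most $3\eta$ per step. The expected $\ell_1$ error is at most $\sqrt{k/N}+6t\eta$. Take $N=\lceil k/\varepsilon^4\rceil$ and $\eta=\varepsilon^2/t$, and apply Markov's inequality. ∎

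### 4.4 The Logarithm Is Necessary

The standard parity example [9, 18] applies. For even $n$, execute $n/2$ pairs of activities one pair after another, so that a trace is a string of $n/2$ bits. Let $s=\lfloor\log_2k\rfloor+1\le n/2$. For a set $S$ of $s$ bits, the uniform distribution $f_S$ on strings of even parity on $S$ is a mixture of $2^{s-1}\le k$ instances. Patterns on fewer than $s$ activities do not distinguish it from the uniform distribution on all strings. So the pattern size in Theorem 5 is optimal up to a constant factor.

A statistical query returns the mean of a $[-1,1]$-valued function within a tolerance $\tau$. By Parseval's identity, the mean over all strings is a valid answer for all but $\tau^{-2}$ sets $S$. Distinct $f_S$ are at $\ell_1$ distance one. Learning to error below $1/2$ with $q$ queries therefore requires $q/\tau^2=\Omega\big(\binom{n/2}{s}\big)$, which is $n^{\Omega(\log k)}$ for $k\le2^{\sqrt n}$. Our evaluator uses the log only through such queries, so its exponent has the optimal order in this model.

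## 5 Covering the Traces with Schemas

### 5.1 Arbitrary Weights

Refining by cuts alone gives a hierarchical clustering. The recursion resembles that of Ehrenfeucht and Haussler [19] for decision trees of bounded rank.

*Proof of Theorem 2(a).* Estimate all probes of length at most $k+h$, so that (3) holds for $|v|\le k$. Call a sequence $v$ of cuts *solved* if it is quiet, or if $|v|<k$ and every pair has either a quiet difference or a solved cut.

Consider a shortest representation of $f_v$. If none of its terms orders a given pair, the difference on that pair is zero. Otherwise a cut removes a term. By downward induction, $\operatorname{rank}f_v\le k-|v|$ implies that $v$ is solved. Stop at quiet nodes, and elsewhere choose a solved cut for every pair whose difference is not quiet. This gives a tree with at most $n^{2k}$ nodes.

Send each ordering down from the root, always along the first chosen cut that it satisfies. The orderings that stop at $v$ form a convex cell $R_v$, on which $f=f_v$. The cells partition all orderings. If $v$ is not quiet, every edge inside $R_v$ swaps a pair with a quiet difference. So (1) and (3) give
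$$\sum_{x\in R_v}\Big|f(x)-\frac{f(R_v)}{|R_v|}\Big|\le Gn^2\tau .$$
For quiet $v$ this follows directly from (3). As $f$ vanishes outside $U$, the left side is at least $f(R_v)\,|R_v\setminus U|/|R_v|$.

Take $\mu=\varepsilon n^{-2k}$ and $\tau=\varepsilon\mu/(Gn^2)$. Estimate each $f(R_v)$ within $\mu$, and return the cells whose estimates are at least $2\mu$. They are $\varepsilon$-sound, and the other cells have total probability at most $3\varepsilon$. ∎

### 5.2 Many Overlapping Instances

With smooth weights, a probe is small on the mixture only if it is small on every instance. We use this to recover large pieces of single instances from the probe tree. We then show that a few pieces suffice to cover a typical trace.

*Proof of Theorem 2(b).* Put
$$V=(2n^2)^h,\qquad L=h(\lfloor\log_2V\rfloor+1),\qquad\gamma=\frac{\varepsilon}{\kappa kV}.$$
Run ProbeTree with $\tau=\frac12\gamma\varepsilon n^{-2L}(10Gn^2)^{-h}$.

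By Lemma 3, $\langle f_v\rangle=\sum_j\pm w_j\|(u_j)_v\|$, with coefficients independent of $w$. Apply Definition 4 to all $j$ and all probes of length at most $h$. With probability $1-\varepsilon$, we have $|\langle f_v\rangle|\ge\gamma\|(u_j)_v\|$ for all of them. Hence
$$\|(u_j)_v\|\le\tau/\gamma\qquad\text{for every $j$ and every quiet node }v.\tag{5}$$

*Step 1: pieces of one instance.* Fix $C=C_j$, and let $C^v$ be the convex support of $(1_C)_v$. An *expansion* of $v$ undoes its merges, using one fixed order for each merged pair. There are at most $2^h$ expansions. Each is injective, and the preimage of a convex set under it is convex.

When $C^v\neq\emptyset$, each pair merged along $v$ was ordered by the support just before that merge. Let $\lambda_v$ be the expansion that uses these orders. Then $\lambda_v(C^v)\subseteq C$. For a convex set $R$ of traces, put $m_v(R)=|\lambda_v(C^v)\cap R|$, with value zero if $C^v=\emptyset$.

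Let $v$ be active, and let $s$ be the sum of $m_{v'}(R)$ over its children $v'$. We claim that
$$m_v(R)>2Gs\quad\Longrightarrow\quad\big|\big(\lambda_v(C^v)\,\triangle\,\lambda_v(Q_v)\big)\cap R\big|\le2Gs.\tag{6}$$

Put $X=C^v\cap\lambda_v^{-1}(R)$ and $Y=Q_v\cap\lambda_v^{-1}(R)$. Each element of $X\setminus Y$ satisfies a chosen cut and is counted by that child. So $|X\setminus Y|\le s$.

Next consider an edge from $z\in X\cap Y$ to $Y\setminus X$. It leaves $C^v$, so $C^v$ orders the swapped pair. It lies in $Q_v$, so the child for that pair is a difference, and this child counts $\lambda_v(z)$. Hence there are at most $s$ such edges.

Apply (1) on the convex set $Y$ to the indicator of $X$. This gives $\min(|X\cap Y|,|Y\setminus X|)\le Gs$. As $|X\cap Y|>2Gs-s\ge Gs$, we obtain $|Y\setminus X|\le Gs$, which proves (6).

*Step 2: few pieces suffice for a typical trace.* Let $\mathcal R$ be the family of sets defined by at most $L$ conditions, so that $|\mathcal R|\le n^{2L}$. Put
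$$Z_d=\varepsilon|C|\,n^{-2L}(10Gn^2)^{-d}.$$
Call a node $v$ *live for $R$* if $m_v(R)\ge Z_{|v|}$. By (5), quiet nodes are never live. Call $x\in C$ *typical* if $|C\cap R|\ge Z_0$ for every $R\in\mathcal R$ containing $x$. At most $|\mathcal R|Z_0\le\varepsilon|C|$ traces of $C$ are not typical.

Fix a typical $x$, and start with $R$ equal to the set of all orderings. Let $d$ be the greatest depth of a live node. Suppose that some condition true in $x$, when added to $R$, leaves at most half of the live nodes of depth $d$ live. Then add it, recompute $d$, and repeat.

Shrinking $R$ never creates a live node. Each of the $h$ possible depths is therefore used for at most $\lfloor\log_2V\rfloor+1$ steps. Thus $R$ stays in $\mathcal R$, and the root stays live because $x$ is typical.

When the procedure stops, every condition true in $x$ keeps more than half of the live nodes of depth $d$ live. Choose $r=\lceil2\log_2n\rceil$ of these nodes independently at random. A union bound over the conditions shows that some choice $v_1,\dots,v_r$ has the following property: every condition true in $x$ keeps at least one $v_i$ live.

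No child of $v_i$ is live, so (6) applies with $2Gs\le Gn^2Z_{d+1}=Z_d/10$. For a condition $\ell$, viewed as a set of traces, define
$$N(\ell)=\max_i|\lambda_{v_i}(Q_{v_i})\cap R\cap\ell| .$$
If $\ell$ is true in $x$, then $N(\ell)\ge0.9Z_d$. If $\ell$ is false throughout $C$, then $N(\ell)\le0.1Z_d$.

Sort the conditions by estimates of $N(\ell)$ that are correct within a factor two. Some initial segment contains every condition that is false throughout $C$, and none that is true in $x$. Forbidding the conditions in that segment defines a convex set $H$ with $x\in H\subseteq C$.

*Step 3: the algorithm.* Enumerate all $R\in\mathcal R$ and all $r$-tuples of active nodes with expansions. Each count in $N(\ell)$ is the size of an explicit convex subset of $Q_{v_i}$, so (F2) estimates it. Try every initial segment. The number of candidates $H$ is at most
$$M'=n^{2L+2}(2^hV)^r=n^{O(\log n\log^2k)} .$$
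Return the nonempty candidates accepted by Lemma 2 with $\mu=\varepsilon/(kM')$, making all estimates and tests correct simultaneously with probability $1-\varepsilon$.

The output is $\varepsilon$-sound. By Step 2, the candidates inside $C_j$ cover all its typical traces. Those with $w_ju_j(H)<\mu$ have total $w_ju_j$-mass at most $\varepsilon/k$, and the others are accepted. Summing over $j$ shows that the output is $(1-2\varepsilon)$-complete. Both $1/\tau$ and $1/\mu$ are within the claimed time bound. ∎

### 5.3 Hardness without Smoothness

*Proof of Theorem 3.* We reduce from 3-colourability of graphs of maximum degree four, which is NP-complete [20]. Let the graph have $m$ vertices and put $r=4m$. The $n=10m$ activities are $z_1,\dots,z_{2r}$ and two activities $a_i,b_i$ for each vertex $i$.

*The process.* Let $P_0$ be defined by the chain $z_1\prec\dots\prec z_{2r}$ and the conditions $a_i\prec z_{r+1}$ and $z_r\prec b_i$. The *window* of a trace is the word strictly between $z_r$ and $z_{r+1}$. Let $N_0$ be the number of traces with empty window.

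There are $r(r+1)\cdots(r+s-1)$ ways to insert $s$ free activities into a chain of length $r-1$. So a given window of length $\ell$ occurs in between $N_0n^{-\ell}$ and $N_0(4m)^{-\ell}$ traces. There are at most $(2m)^\ell$ such windows, and hence $|P_0|\le2N_0$.

Obtain $P$ by adding $a_i\prec b_l$ for all distinct nonadjacent $i,l$. Say that $i$ is *reversed* in a trace if $b_i\prec a_i$. Two nonadjacent vertices cannot both be reversed in a trace of $P$, since that would create a cycle. Let $U$ consist of the traces of $P$ with at most one reversed vertex. On $U$, let $f$ be proportional to 3 when no vertex is reversed and to 1 otherwise.

We can sample $f$ by rejection from $P_0$, without knowing a colouring. If a 3-colouring exists, let $C_j$ be the instance obtained from $P$ by forbidding reversals outside colour $j$. Then $f\propto1_{C_1}+1_{C_2}+1_{C_3}$, so $f$ is a process with three instances whose union is $U$.

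*Reading off a colouring.* Let $W_i$ be the set of traces of $P_0$ whose window is $b_i$ followed, in a fixed order, by the activities $a_l$ with $l$ equal or adjacent to $i$. Then $W_i\subseteq U$, $|W_i|\ge N_0n^{-6}$, $f$ is constant on $W_i$, and $f(W_i)\ge n^{-6}/6$.

Suppose that we have a schema as in the theorem. By completeness, one of its members contains more than $0.3|W_i|$ elements of $W_i$. By sampling, find a member containing at least $|W_i|/4$ of them, and use it as the colour of $i$.

Assume that adjacent vertices $i,l$ receive the same member $H$. Fix $y\in H\cap W_l$. For each $x\in H\cap W_i$, form $x'$ as follows. Move $b_l$ into the window, keep $b_i$ first in the window, and order the rest of the window as in $y$.

Every pair is ordered in $x'$ as in $x$ or as in $y$. In particular, the activities after the new window are late $z$'s and other $b$'s, all of which follow $b_l$ in $y$. So $x'\in H$. Both $i$ and $l$ are reversed in $x'$, so $x'\notin U$. The map $x\mapsto x'$ forgets only the old position of $b_l$, and hence
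$$|H\setminus U|\ge N_0n^{-7}/4 .$$
But soundness and $|U|\le2N_0$ give $|H\setminus U|\le4N_0n^{-9}$, a contradiction since $n\ge10$.

The colouring is therefore proper. Running the supposed algorithm with a time limit and checking the resulting colouring puts 3-colourability in RP. ∎

## 6 Conclusions

Under uniform interleaving, the programme of [1] can be carried out with guarantees. Among traces with the same activities, logarithmically short patterns determine the trace distribution. That distribution can be learned in quasi-polynomial time, however the instances overlap. For fixed $k$, a schema with at most $k$ members is hard to find in the worst case, but is found in polynomial time once the weights are slightly perturbed.

The results are theoretical. The polynomial factors are large, and we report no experiments. The parameter $k$ counts instances, so it is exponential for a process with many independent choices. Repeated activities, noisy logs and nonuniform scheduling are not covered. We also do not know whether Theorem 2(b) holds for arbitrary weights.
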